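# Open Set Domain Adaptation: Computational Threshold and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsupervised open set domain adaptation (UOSDA), the target domain is shifted relative to the source and contains classes that the source lacks. The bound of Fang et al. shows that a target risk proportional to the discrepancy distance is statistically attainable. We determine how much of this guarantee survives in polynomial time for linear classifiers on $d$ features. We first give an algorithm that loses a factor $O(d)$ on the discrepancy for any fixed number of known classes. It needs no margin, no distributional assumption and no knowledge of the class priors. We then prove that the exponent of $d$ is optimal under the randomized exponential time hypothesis. At discrepancy $d^{-1+\eta}$, no polynomial-time learner has risk noticeably below $1/2$. This holds even if one linear classifier is perfect on both domains and the learner may use classifiers of any form. Open set domain adaptation thus has a computational threshold at discrepancy $1/d$.

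## I. Introduction

A classifier deployed in a new domain faces two difficulties. The known classes change their distribution, and unknown classes appear. Unsupervised open set domain adaptation asks a learner to handle both, using labeled source samples and unlabeled target samples [2], [3].

Fang, Lu, Liu, Xuan and Zhang [1] proved the first learning bound for this problem. In their bound the two difficulties contribute separate terms, the discrepancy distance and the open set difference. If some hypothesis fits both domains and the discrepancy is $\delta$, the minimizer of the bound has target risk at most $2\delta$.

Their algorithm, DAOD, does not compute this minimizer. It aligns the source with pseudo-labeled target samples through a projected maximum mean discrepancy (MMD). The authors point out the gap and supply an MMD bound for the squared loss. This leaves open whether any efficient algorithm achieves the classification accuracy that the discrepancy bound promises. The obstacle is a circularity: alignment requires knowing which target samples are unknown, and recognizing those samples requires alignment.

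We answer the question for linear classifiers on an arbitrary $d$-dimensional representation. Our contributions are the following.

- We give a polynomial-time algorithm, *Radial Distribution Alignment* (RDA). With one known class, its risk is within a factor $O(d)$ of the optimum of the bound of [1]. With arbitrarily many classes, its dependence on the discrepancy is $O(d\,\delta\ln^2(8/\delta))$. It also handles label shift and source classes that are missing from the target.
- We show that no polynomial-time learner, proper or improper, improves the factor to $d^{1-\eta}$, under a worst-case assumption about finding cliques.
- We show that attaining any constant multiple of the bound is NP-hard, and needs time $2^{d^{1-o(1)}}$ under the randomized exponential time hypothesis. These results also cover improper learners.

When one linear classifier fits both domains, either difficulty alone can be handled in polynomial time with no such loss. The computational cost comes from their combination.

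Section II discusses earlier work and Section III fixes the setting. Section IV presents the algorithm, Section V the lower bound, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work

**Closed Set Domain Adaptation.** Discrepancy bounds originate in [4], [5]. Testing the discrepancy for halfspaces is NP-hard [6]. That result does not make adaptation hard, since a learner that is promised a small discrepancy need not verify it. Efficient algorithms have been developed in models where the learner may abstain [6]–[8], and [8] uses Forster transforms for halfspaces. These models have no unknown classes.

**Open Set Domain Adaptation.** The closest work is [1]. Garg et al. [9] treat the case in which the class-conditional distributions do not shift. With one known class, UOSDA is learning from positive and unlabeled data. Without shift, halfspaces are then efficiently learnable through statistical queries [10], [11]. However, a small discrepancy is compatible with total variation distance one, so it does not control general statistical queries. Mansouri and Ben-David [12] give sample bounds under shift. Lee et al. [13] give algorithms under smoothness and polynomial approximation assumptions. To our knowledge, no polynomial-time guarantee in terms of the discrepancy was known without a margin or a distributional assumption.

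**Algorithms for Halfspaces.** Kearns and Li [14] showed how to tolerate adversarial errors at a cost of roughly a factor $d$, given labeled samples of every class. We use their subsampling idea for the source classifier. RDA also draws on the reconstruction of halfspaces from Chow parameters [15], and on the use of Forster's transform [16] to create a margin [17], [18].

**Hardness of Learning.** NP-hardness results for noisy halfspaces [19]–[21] restrict the form of the output. We borrow from them the encoding of a linear equation by two nearby points. Lower bounds for improper learning of halfspaces have used average-case or lattice assumptions [22], [23], and there are barriers to basing improper PAC lower bounds on NP-hardness [24]. Our reduction exploits the promise on the discrepancy, together with Selman's self-reduction argument [25].

## III. Preliminaries

### A. Definitions and Problem Setting

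The feature space is $\mathcal X=\{x\in\mathbb Z^d: x_d=1,\ \|x\|_\infty\le 2^b\}$. Running times may depend polynomially on $b$, so margins may be exponentially small. The known classes are $[C]=\{1,\dots,C\}$, and the label $C+1$ means unknown.

**Definition 1 (Domains).** The source domain is a distribution $P$ on $\mathcal X\times[C]$. The target domain is a distribution $Q$ on $\mathcal X\times[C+1]$ with $\pi=Q(Y=C+1)<1$. We write $Q_K$ for $Q$ conditioned on $Y\le C$.

**Definition 2 (Linear Classifiers).** The space $\mathcal H$ consists of the maps $x\mapsto\arg\max_{c\le C+1}w_c\cdot x$ whose scores have no ties on $\mathcal X$. A *halfspace* is a set $\{x\in\mathcal X:v\cdot x>0\}$, where $v\cdot x\ne0$ on $\mathcal X$.

Excluding ties loses nothing, because breaking ties by index amounts to a small change in the last coordinates of the weights.

**Problem (UOSDA).** A *learner* is a randomized algorithm that receives independent labeled samples from $P$, unlabeled samples from $Q$, and a test point from $Q$. It outputs a label for the test point. Its *risk* is the overall probability that this label is wrong.

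Every algorithm that outputs an efficiently evaluable classifier, in $\mathcal H$ or not, gives a learner. So does an algorithm that labels its own target sample: insert the test point at a uniformly random position. The risk is then the expected fraction of mislabeled target samples.

### B. Concepts and Notations

*1) Risks and discrepancy.* Let $R^s(h)=P(h(X)\ne Y)$ and $R^t(h)=Q(h(X)\ne Y)$. Define
$$\Lambda_o=\min_{h\in\mathcal H}\,[R^s(h)+R^t(h)],\qquad \lambda_s=\min_{h\in\mathcal H}R^s(h),$$
$$\delta=d_{\mathcal H}(Q_K,P)=\max_{h,h'\in\mathcal H}|Q_K(h\ne h')-P(h\ne h')|.$$

*2) The open set bound.* For the zero-one loss, Theorem 1 of [1] states that every $h\in\mathcal H$ satisfies
$$\frac{R^t(h)}{1-\pi}\le B(h):=R^s(h)+2\delta+\Lambda+\Delta_o(h).$$
Here $\Lambda=\min_h[R^s(h)+Q_K(h\ne Y)]$, and the open set difference is
$$\Delta_o(h)=\frac{Q(h\ne C+1)}{1-\pi}-P(h\ne C+1).$$
Put $B^*=\min_hB(h)$. Since $\Delta_o\ge-\delta$, we have $B(h)\ge R^s(h)+\delta$. A classifier that is perfect on both domains has $\Delta_o=0$. Therefore
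$$\delta+\Lambda_o\le2B^*,\qquad\text{and}\qquad B^*\le2\delta\ \text{ if }\Lambda_o=0.\tag{1}$$

*3) Weighted discrepancy.* To include label shift, take an integer $\Theta\ge1$ and weights $\beta\in[0,\Theta]^C$. Define
$$\nu_\beta(E)=Q(X\in E,\,Y\le C)-\sum_c\beta_cP(X\in E,\,Y=c),$$
and let $\delta_\beta=\max_{h,h'\in\mathcal H}|\nu_\beta(h\ne h')|$. The setting of [1] corresponds to $\Theta=1$ and $\beta_c=1-\pi$, for which $\delta_\beta=(1-\pi)\delta$.

## IV. Proposed Algorithm

### A. Main Theoretical Result

RDA converts any linear closed set classifier into an open set classifier. All constants hidden in this section are absolute.

**Theorem 1.** *Let $g\in\mathcal H$ take values in $[C]$. Given $g$, $\Theta$, $\varepsilon\in(0,1)$ and $\mathrm{poly}(C,d,\Theta,1/\varepsilon)$ fresh samples, RDA runs in polynomial time. For every $h\in\mathcal H$ and $\beta\in[0,\Theta]^C$, its risk is at most*
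$$O(d)\Big[R^t(h)+\Theta R^s(h)+\Theta R^s(g)+\delta_\beta\min\Big\{C,\ \ln^2\frac{8\Theta}{\delta_\beta}\Big\}\Big]+\varepsilon .$$

*Proof sketch.* Inside the cell $\{g=c\}$, the classifier $h$ separates class $c$ from the unknown classes by one halfspace. The discrepancy controls the shift of all halfspaces within the cells. Theorem 2 below recovers the separation in each cell at the cost of a factor $O(d)$. Appendix B gives the full proof. ∎

**Corollary 1.1.** *A polynomial-time learner, which is told none of $\pi$, $\delta$ and $\Lambda_o$, has risk at most*
$$O(d)\big[\Lambda_o+\delta\min\{C,\ln^2(8/\delta)\}\big]+O(Cd^2)\lambda_s+\varepsilon .$$
*For $C=1$ the term in $\lambda_s$ is absent, and the risk is at most $O(d)B^*+\varepsilon$.*

**Remark 1.** Suppose $Q(Y=c)\le\Theta P(Y=c)$ for every known class, and let $\beta_c$ be the ratio of these priors. Then
$$\delta_\beta\le\sum_{c\le C}Q(Y=c)\,d_{\mathcal H}(Q_{X|c},P_{X|c}).$$
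Classes with $Q(Y=c)=0$ are allowed. Theorem 1 therefore covers universal domain adaptation, which [1] proposes as future work.

### B. Algorithm

Let $N$ be a sufficiently large integer of order $Cd\Theta/\varepsilon$, and draw $n=dN^2$ samples from each domain. The cells of $g$ are processed separately, so fix $c\in[C]$.

*1) Soft pseudo labels.* Let $\tau$ put mass $1/n$ on each target sample with $g(x)=c$. Let $\sigma$ put mass $\Theta/n$ on each source sample with $g(x)=c$ and label $c$. We write $\tau(f)$ and $\sigma(f)$ for integrals, and $\|p\|_1=\tau(|p|)$.

A soft labeling $p$ gives each target sample of the cell a probability of being known. Its *uncertainty* is
$$V(p)=\tau\big(p(1-p)\big).$$

*2) Distribution alignment.* A scale $\theta\in[0,1]$ stands in for the unknown class prior. The alignment error on a test function $f$ is
$$\ell_f(p,\theta)=\theta\sigma(f)-\tau(pf).$$
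We use only tests that the discrepancy controls. Let $\mathcal F$ be the convex hull of the functions $2\cdot\mathbf 1_G-1$ on $\mathcal X$, where $G$ ranges over halfspaces.

*3) Radial features.* Let $U\subseteq\mathbb R^d$ be a subspace containing a point of $\mathcal X$, and let $A:U\to\mathbb R^k$ be a linear bijection. The associated *radial map* is
$$\phi(x)=Ax/\|Ax\|\quad(x\in U),\qquad\phi(x)=0\quad(x\notin U).$$

**Lemma 1.** *For every radial map $\phi$ and every $u$ with $\|u\|\le1$, we have $u\cdot\phi\in\mathcal F$.*

Thus the discrepancy controls the difference of feature means for every $A$, however badly conditioned. We use this freedom to spread out the samples whose pseudo labels are still uncertain.

**Lemma 2.** *Given $p$, one can find in randomized polynomial time a radial map $\phi$ such that every unit vector $u$ satisfies*
$$\tau\big(p(1-p)(u\cdot\phi)^2\big)\ge\frac{V(p)-1/N}{2d}.$$

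### C. Training

Training alternates between choosing features and updating pseudo labels. The update reduces the alignment error while keeping the labels as uncertain as possible. The scale is then selected by a comparison rule of Goldenshluger–Lepski type [26].

**Algorithm 1 (RDA, for one cell).**

1. Set $\Phi=\emptyset$. For each $\theta\in\{0,\frac1{2N},\dots,1\}$, start from $p\equiv\frac12$ and repeat the following $N^2$ times.
   - Compute $\phi$ by Lemma 2. Let $u$ be the unit direction of $v=\theta\sigma(\phi)-\tau(p\phi)$, chosen arbitrarily if $v=0$.
   - Add $f=u\cdot\phi$ to $\Phi$.
   - Replace $p$ by $p+\frac{1-2p+2df}{(2d+1)N}$, clipped to $[0,1]$.
2. Let $L(p,\theta)=\max_{f\in\Phi}|\ell_f(p,\theta)|$. For each $\theta$ in the grid $\{0,\frac1N,\dots,1\}$, minimize $L(\cdot,\theta)$ by linear programming. Call the minimizer $p_\theta$ and the minimum $r_\theta$.
3. On this grid, choose $\hat\theta$ minimizing
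$$J(\theta)=8dr_\theta+\max_{\theta'\ge\theta}\big(\|p_\theta-p_{\theta'}\|_1-4dr_{\theta'}\big).$$
4. Label each target sample $x$ as $c$ with probability $p_{\hat\theta}(x)$, and as unknown otherwise.

Finite precision suffices. We require only that $\|u\|\le1$, that $u\cdot v\ge\|v\|-1/N$, and that the stored values of $f$ are rationals in $[-1,1]$ within $1/N$ of $u\cdot\phi$.

**Theorem 2.** *Let $y$ be the indicator of a halfspace, and let $\theta^*\in\{0,\frac1N,\dots,1\}$. Put*
$$e=\max_{f\in\mathcal F}|\ell_f(y,\theta^*)|+\sigma(1-y)+\frac{6\Theta}N .$$
*Then $\|p_{\hat\theta}-y\|_1\le56\,d\,e$.*

Lemmas 1 and 2 and Theorem 2 are proved in Appendix A.

## V. Computational Lower Bound

The *randomized exponential time hypothesis* (rETH) says that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$ [27]. The *clique hypothesis* says that there is no constant $t$ such that, for every fixed $k$, $k$-Clique on $n$ vertices has a bounded-error algorithm with running time $O_k(n^t)$. It follows from rETH by the standard reduction [28].

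Say that a learner *tolerates discrepancy* $\delta_0$ if, for all large $d$, it has risk at most $\frac12-\delta_0$ on every problem with
$$\Lambda_o=0,\qquad\delta\le\delta_0,\qquad\tfrac12-\delta_0\le\pi\le\tfrac12 .$$
The learner may be told $\pi$.

**Theorem 3.** *Fix $C\ge1$ and $\eta\in(0,1)$.*

*(a) Under the clique hypothesis, no polynomial-time learner tolerates discrepancy $d^{-1+\eta}$.*

*(b) Let $\delta_0\in(0,\frac12)$ be constant. No polynomial-time learner tolerates discrepancy $\delta_0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH, no learner with running time $2^{d^{1-\eta}}\mathrm{poly}(b)$ does so.*

*Proof sketch.* Take two instances of a hard problem, exactly one of which has a solution. We build a target from two tiny translates of the source, one per instance. The translate belonging to the solvable instance is almost entirely unknown. The other has small discrepancy from the source and is known. The predictions of a learner therefore reveal which instance is solvable, whatever form its classifier takes. Repeating this comparison finds a solution. Appendix C gives the full proof. ∎

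**Corollary 3.1 (Threshold).** *Fix $C$ and suppose $\Lambda_o=0$. If $\delta=o(1/d)$, risk $o(1)$ is attainable in polynomial time. If only $\delta\le d^{-1+\eta}$ is promised, then $B^*=o(1)$, but under the clique hypothesis no polynomial-time learner has worst-case risk bounded away from $1/2$ from below.*

This follows from Corollary 1.1, Theorem 3(a) and (1).

**Remark 2.** Both difficulties are needed. Suppose $\Lambda_o=0$. If $\pi=0$, linear programming on the source gives risk $\delta+\varepsilon$. If $\delta=0$, RDA gives risk $\varepsilon$.

## VI. Conclusion and Future Work

For linear classifiers and a fixed number of classes, efficient open set adaptation must lose a factor $d^{1-o(1)}$ on the discrepancy under the clique hypothesis. A factor $O(d)$ is attainable. The optimal exponent is reached by pseudo labeling and mean alignment, the ingredients of DAOD, once the features are recomputed from the uncertain samples.

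Two questions remain. We do not claim that the factor $Cd^2$ on the source noise $\lambda_s$ is optimal when $C\ge2$. We have also neither optimized the running time of RDA nor evaluated it experimentally.

## Appendix A. Analysis of One Cell

**Proof of Lemma 1.** The set $\mathcal F$ is closed, convex and symmetric, so we may assume $\|u\|=1$. Extend $A$ linearly to $\mathbb R^d$. Since $\mathcal X$ is finite, there is $a\perp U$ with $a\cdot x\ne0$ on $\mathcal X\setminus U$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$. Almost surely, for all large $M$, the two functions $\operatorname{sign}(\xi\cdot Ax\pm Ma\cdot x)$ have no ties on $\mathcal X$. Their average is
$$s_\xi(x)=\mathbf 1_U(x)\operatorname{sign}(\xi\cdot Ax),$$
so $s_\xi\in\mathcal F$. For every unit vector $z$,
$$\mathbb E[(\xi\cdot u)\operatorname{sign}(\xi\cdot z)]=(u\cdot z)\,\mathbb E|\xi\cdot u|.$$
Hence $u\cdot\phi=\mathbb E[(\xi\cdot u)s_\xi]/\mathbb E|\xi\cdot u|$. This is an average of functions $\pm s_\xi$, so it lies in $\mathcal F$. ∎

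**Proof of Lemma 2.** We use Theorem 1.5 of [18] with accuracy $1/2$. Given $M$ nonzero rational points in $\mathbb R^k$, a randomized polynomial-time algorithm finds, with high probability, one of the following:

- an invertible $A$ for which the vectors $Ax/\|Ax\|$ have average second moment matrix at least $I/(2k)$;
- a proper subspace $W$ containing more than $M\dim(W)/k$ of the points.

Repeated points can be made distinct by positive scaling. Both outcomes can be checked, so repetition makes the failure probability exponentially small.

Take $\lfloor Np(1-p)\rfloor$ copies of each target sample of the cell. Their number $M$ is at least $NnV(p)-n$. If $M=0$, any radial map works. Otherwise apply the cited algorithm, and recurse inside $W$ whenever a subspace is returned.

The recursion ends with a $k$-dimensional subspace $U$ containing at least $Mk/d$ copies, and with a transform $A$ on $U$. For a unit vector $u$, the sum of $(u\cdot\phi)^2$ over all copies is at least $(Mk/d)/(2k)=M/(2d)$. Dividing by $Nn$ proves the claim. ∎

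**Proof of Theorem 2.** Write $y=\mathbf 1\{w\cdot x>0\}$, $\mu=\max_{f\in\mathcal F}|\ell_f(y,\theta^*)|$ and $\lambda=\sigma(1-y)$. Rounding a test changes $\ell_f$ by at most $2\Theta/N$. By Lemma 1,
$$r_{\theta^*}\le L(y,\theta^*)\le e.\tag{2}$$

*Step 1: uncertain labels are misaligned.* Consider an iteration with scale $\theta\ge\theta^*$, labels $p$ and map $\phi$. The functional $x\mapsto w\cdot x$ is nonzero on $U$. So there is a unit vector $u^*$ such that $u^*\cdot Ax$ is a positive multiple of $w\cdot x$ on $U$.

Put $f^*=u^*\cdot\phi$. It is nonnegative where $y=1$, nonpositive where $y=0$, and at most $1$ in absolute value. Thus $\sigma(f^*)\ge-\lambda$, and
$$(y-p)f^*=|y-p|\,|f^*|\ge p(1-p)(f^*)^2 .$$
By Lemmas 1 and 2,
$$\begin{aligned}\|v\|\ge\ell_{f^*}(p,\theta)&=(\theta-\theta^*)\sigma(f^*)+\ell_{f^*}(y,\theta^*)+\tau\big((y-p)f^*\big)\\&\ge-\lambda-\mu+\frac{V(p)-1/N}{2d}.\end{aligned}$$
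The stored test satisfies $\ell_f(p,\theta)\ge\|v\|-3\Theta/N$. Hence
$$V(p)-2d\,\ell_f(p,\theta)\le2d(\mu+\lambda+4\Theta/N).\tag{3}$$

*Step 2: the stored tests work for all labelings.* The update is projected online gradient ascent [29] in $L^2(\tau)$, applied to the concave gains $V(\cdot)-2d\,\ell_f(\cdot,\theta)$. The domain has diameter at most $1$, and the gradients have norm at most $G=2d+1$.

With step $\rho=1/(GN)$ and $T=N^2$ rounds, the regret is at most $1/(2\rho)+\rho TG^2/2=GN$. Averaging (3) over the rounds gives
$$V(q)\le2d\,L(q,\theta)+2de\tag{4}$$
for every soft labeling $q$ and every $\theta\ge\theta^*$ in the finer grid.

*Step 3: large scales give accurate labels.* Let $\theta\ge\theta^*$ lie in the coarser grid. Apply (4) to $q=(p_\theta+y)/2$ at scale $(\theta+\theta^*)/2$. Since $y$ is Boolean, $V(q)\ge\|p_\theta-y\|_1/4$. Joint convexity of $L$ and (2) give
$$\|p_\theta-y\|_1\le4dr_\theta+12de.\tag{5}$$

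*Step 4: selection.* By (2) and (5), $\|p_{\theta^*}-y\|_1\le16de$. The triangle inequality then gives $J(\hat\theta)\le J(\theta^*)\le(8+16+12)de=36de$.

If $\hat\theta\ge\theta^*$, then $4dr_{\hat\theta}\le J(\hat\theta)$, and (5) bounds the error by $48de$. If $\hat\theta<\theta^*$, then
$$\|p_{\hat\theta}-p_{\theta^*}\|_1\le J(\hat\theta)+4dr_{\theta^*}\le40de,$$
and the error is at most $56de$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1.1

The discrepancy compares whole classifiers, whereas Theorem 2 needs a separate halfspace test in each cell. Unused labels connect the two.

**Lemma 3.** *With $G$ ranging over halfspaces,*
$$\sum_{c=1}^C\max_G|\nu_\beta(\{g=c\}\cap G)|\le O\big(\delta_\beta\min\{C,\ln^2(8\Theta/\delta_\beta)\}\big).$$

*Proof.* Fix halfspaces $G_c=\{v_c\cdot x>0\}$. Let $c_0(x),\dots,c_{C-1}(x)$ list the known classes in decreasing order of their scores $w_c\cdot x$ under $g$. Put
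$$a_j=\nu_\beta\{x:x\in G_{c_j(x)}\},\qquad\text{so that }|a_j|\le\Theta.$$
It suffices to bound $|a_0|$. Indeed, the positive and negative summands in the lemma can be treated separately, with $G_c=\emptyset$ for the other classes.

For $Z\subsetneq[C]$, let $g_Z(x)$ be the best known class outside $Z$, and let $E_Z=\{x:x\in G_{g_Z(x)}\}$. Put $E_{[C]}=\emptyset$. The classifier $g_Z\in\mathcal H$ leaves $|Z|+1$ labels unused.

Take a set $S$ of at most $|Z|+1$ known classes outside $Z$. For each $c\in S$, give a different unused label the weight vector $w_c+tv_c$. For small $t>0$, the new classifier disagrees with $g_Z$ exactly on $E_Z\cap\{g_Z\in S\}$. Splitting $[C]\setminus Z$ into such sets gives
$$|\nu_\beta(E_Z)|\le\Big\lceil\frac{C-|Z|}{|Z|+1}\Big\rceil\delta_\beta\le\frac{C\delta_\beta}{|Z|+1}.$$
The choice $Z=\emptyset$ yields $|a_0|\le C\delta_\beta$. We may now assume $\delta_\beta>0$.

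Put each class in $Z$ independently with probability $u$. Then $g_Z(x)=c_j(x)$ with probability $u^j(1-u)$, and $\mathbb E[1/(|Z|+1)]\le1/((C+1)u)$. Consequently
$$\Big|\sum_ja_ju^{j+1}\Big|\le2\delta_\beta\qquad(0\le u\le\tfrac12).$$
Truncate this polynomial at degree $k=\lceil\log_2(2\Theta/\delta_\beta)\rceil$. The result is bounded by $3\delta_\beta$ on $[0,\frac12]$, and its derivative at zero is $a_0$.

By Markov's inequality for polynomials, a polynomial of degree $k$ bounded by $M$ on $[0,\frac12]$ has derivative at most $4k^2M$ there. Thus $|a_0|\le12k^2\delta_\beta$. ∎

**Proof of Theorem 1.** Now let $w_1,\dots,w_{C+1}$ be the weights of $h$, and put $y_c=\mathbf 1\{(w_c-w_{C+1})\cdot x>0\}$. Define $h^\circ(x)=g(x)$ if $y_{g(x)}(x)=1$, and $h^\circ(x)=C+1$ otherwise.

If $h(x)=Y$, and either $Y=C+1$ or $g(x)=h(x)$, then $h^\circ(x)=Y$. Therefore
$$\begin{aligned}R^t(h^\circ)&\le R^t(h)+Q(Y\le C,\ g\ne h)\\&\le R^t(h)+\delta_\beta+\Theta R^s(g)+\Theta R^s(h).\end{aligned}\tag{6}$$

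On the cell $\{g=c\}$, the event $y_c\ne\mathbf 1\{Y\le C\}$ implies $h^\circ\ne Y$. So every halfspace $G$ satisfies
$$\begin{aligned}&\big|Q(g=c,\ y_c=1,\ X\in G)-\beta_cP(g=c,\ Y=c,\ X\in G)\big|\\&\quad\le Q(g=c,\ h^\circ\ne Y)+|\nu_\beta(\{g=c\}\cap G)|+\Theta P(g=c,\ Y\ne c).\end{aligned}\tag{7}$$

Apply Theorem 2 in this cell with $y=y_c$, and with $\theta^*$ a grid point nearest to $\beta_c/\Theta$. Call the resulting error parameter $e_c$. Its first term is at most
$$2\max_G|\tau(y_c\mathbf 1_G)-\theta^*\sigma(G)|.$$
Halfspaces have VC dimension at most $d$. By the VC inequality, replacing the empirical measures by their expectations changes this maximum by $O(\Theta\sqrt{d/n})=O(\Theta/N)$ in expectation. Rounding $\theta^*$ costs $O(\Theta/N)$. Also $\mathbb E\,\sigma(1-y_c)\le\Theta P(Y=c,\ h\ne c)$. Summing (7) gives
$$\begin{aligned}\sum_c\mathbb E\,e_c\le{}&2R^t(h^\circ)+2\sum_c\max_G|\nu_\beta(\{g=c\}\cap G)|\\&+2\Theta R^s(g)+\Theta R^s(h)+O(C\Theta/N).\end{aligned}$$

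By Theorem 2, RDA mislabels an expected fraction at most $R^t(h^\circ)+56d\sum_c\mathbb E\,e_c$ of the target samples. Now use (6), Lemma 3 and the choice of $N$. The failure probability in Lemma 2 is absorbed into $\varepsilon$.

There are $O(CN^3)$ iterations and $O(CN)$ linear programs, all on numbers of polynomial length. ∎

**Proof of Corollary 1.1.** Take $\Theta=1$ and $\beta_c=1-\pi$, and note that $x\ln^2(8/x)$ increases on $(0,1]$. For $C=1$, use $g\equiv1$ and (1). For general $C$, it suffices to find $g$ with $\mathbb E R^s(g)\le5Cd\lambda_s+\varepsilon'$, for any prescribed $\varepsilon'>0$.

Given $k$ source samples $(x_i,Y_i)$, compute the weights of minimum Euclidean norm satisfying
$$(w_{Y_i}-w_c)\cdot x_i\ge1\qquad(i\le k,\ c\in[C]\setminus\{Y_i\}),$$
if such weights exist. This convex quadratic program is solvable in polynomial time.

Let $h$ attain $\lambda_s$, and let $P'$ be $P$ conditioned on $h(X)=Y$. Samples from $P'$ always give a feasible program. By the optimality conditions and Carathéodory's theorem, its solution is determined by at most $Cd$ constraints. The leave-one-out argument therefore bounds the expected error under $P'$ by $Cd/(k+1)$.

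Put $N'=\lceil8Cd/\varepsilon'\rceil$ and $k+1=\min\{\lfloor1/\lambda_s\rfloor,N'\}$. All $k$ samples agree with $h$ with probability at least $1/3$. So, with probability at least $1/6$, the source risk is at most
$$\lambda_s+\frac{2Cd}{k+1}\le5Cd\lambda_s+\frac{\varepsilon'}4 .$$
Try every $k<N'$, repeat $O(\log(2/\varepsilon'))$ times, and select the best candidate on a validation sample of polynomial size. ∎

## Appendix C. Proof of Theorem 3

Notation introduced in this appendix is local to it.

A *system* consists of equations $Mz=0$ in variables $z_0,\dots,z_D$, with coefficients in $\{0,\pm1\}$, together with an integer $K\ge1$. It is *sparse* if it has a Boolean solution with $z_0=1$ and exactly $K$ other ones. It is *$\Gamma$-dense* if every real solution with $z_0=1$ has at least $\Gamma K$ other nonzero coordinates.

### A. From a Learner to a Comparison of Systems

**Lemma 4.** *Let $1/\kappa\ge2$ be an integer with $\exp(-\kappa\Gamma)\le\kappa$. Suppose we are given two systems, of which one is sparse and the other is $\Gamma$-dense. We can efficiently sample a UOSDA problem in dimension $D_1+D_2+3$ with*
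$$\Lambda_o=0,\qquad\delta\le6C^2\kappa,\qquad\pi\in[(1-\kappa)/2,\ 1/2],$$
*and we can compute $\pi$. A learner with risk $R$ on this problem identifies the sparse system with error probability at most $R+\kappa$.*

*Proof.* For one system, form a random collection $\mathcal A$ of vectors. It contains every row of $M$, and contains each of $e_1,\dots,e_D$ independently with probability $\kappa/K$. Set
$$\xi=3(D+2)!\sum_{a\in\mathcal A}r_aa,$$
where the $r_a$ are independent and uniform on $\{1,\dots,1/\kappa\}$. The entries of $\xi$ have polynomially many bits.

If $z$ witnesses sparsity, then $z\cdot\xi=0$ with probability exactly $p=(1-\kappa/K)^K\ge1-\kappa$. Otherwise $z\cdot\xi\ge3$.

If the system is $\Gamma$-dense, we claim that
$$\Pr\big(|z\cdot\xi-t|\le|z_0|\big)\le2\kappa\qquad\text{for all real }z,t\text{ with }z_0\ne0.\tag{8}$$
Scale so that $z_0=1$. Call a vector $a$ *heavy* if $|a\cdot z|\ge1/(D+2)!$, and *light* otherwise.

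Suppose that all rows are light and fewer than $\Gamma K$ of $e_1,\dots,e_D$ are heavy. By density, every vector orthogonal to the rows and the light unit vectors has zeroth coordinate $0$. So $e_0$ lies in their span. By Cramer's rule, $e_0$ is a combination of at most $D+1$ of them, with coefficients at most $(D+1)!$ in absolute value. Taking the inner product with $z$ gives $1<1$, a contradiction.

Hence $\mathcal A$ contains a heavy vector with probability at least $1-\exp(-\kappa\Gamma)\ge1-\kappa$. Changing its coefficient moves $z\cdot\xi$ in steps of size at least $3$. At most one value of this coefficient lands in a given interval of length $2$. This proves (8).

Now draw independent vectors $\xi_1,\xi_2$ for the two systems, and compute $p_j=(1-\kappa/K_j)^{K_j}$. Define
$$\begin{aligned}x^0&=(\xi_1+e_0,\ \xi_2+e_0,\ 1),\\x^1&=(\xi_1-e_0,\ \xi_2+e_0,\ 1),\\x^2&=(\xi_1+e_0,\ \xi_2-e_0,\ 1).\end{aligned}$$
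A source sample is $x^0$ with label $1$. A target sample is $x^I$, where $I\in\{1,2\}$ is independent and $\Pr(I=1)=p_2/(p_1+p_2)$.

By symmetry, suppose system 1 is sparse, with witness $z$. Label a target point $1$ if its inner product with $(z,0,\frac12)$ is positive, and unknown otherwise. This linear rule is also correct on the source, so $\Lambda_o=0$.

A target point is unknown exactly when $I=1$ and $z\cdot\xi_1=0$. Thus $\pi=p_1p_2/(p_1+p_2)$, whichever system is sparse, and this number lies in the stated interval.

The event that $I=1$ and the point is known has probability at most $\kappa$. So the feature distribution of $Q_K$ is within total variation distance $2\kappa$ of the law of $x^2$.

Conditioning on $\xi_1$ and applying (8) to system 2 shows that any fixed halfspace separates $x^0$ from $x^2$ with probability at most $2\kappa$. Each event $\{h\ne h'\}$ is determined by at most $C(C+1)$ halfspaces. Therefore
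$$\delta\le2\kappa+2\kappa C(C+1)\le6C^2\kappa .$$

Finally, run the learner on a test point $x^I$. Answer $I$ if it predicts unknown, and $3-I$ otherwise. The answer is correct unless the learner errs, or $I=1$ and the point is known. ∎

The rational probabilities above can be sampled with exponentially small error. If $R\le\frac12-2\kappa$, a majority vote over $O(\kappa^{-2}\log(1/\gamma))$ runs reduces the error probability to $\gamma$.

### B. Systems with a Nearly Linear Gap

We need a lossless hashing property of polynomials. It is a form of the expansion theorem of Kalev and Ta-Shma [30]. We include a proof, using the minimal-degree argument from the joints problem [31].

**Lemma 5.** *Fix $m\ge2$ and let $q$ be a large prime. Let $S$ be a set of at most $q^{m-2}$ polynomials over $\mathbb F_q$ of degree less than $2m$. Call $F\in S$ crowded at $r\in\mathbb F_q$ if another member of $S$ is congruent to it modulo $(X-r)^m$. For uniform $r$, the expected number of crowded members is at most $\epsilon_q|S|$, where $\epsilon_q=O_m(q^{-1/(m+1)})$.*

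*Proof.* Let $t=(m+1)\lceil q^{m/(m+1)}\rceil$, and take $q$ so large that $q>\max\{t,2m\}$. We first show that every nonempty $S$ has a member that is crowded at no more than $2mt$ values of $r$.

Suppose not. Let $\mathcal J$ be the set of points $(r,F(r),F'(r),\dots,F^{(m-1)}(r))$ with $F$ crowded at $r$. There are at least $q^m>|\mathcal J|$ monomials of degree at most $t$ in $m+1$ variables. So some nonzero polynomial $\Psi(X,Y_0,\dots,Y_{m-1})$ of degree at most $t$ vanishes on $\mathcal J$. Choose one of minimal degree.

For each $F\in S$, the polynomial $\Psi(X,F,\dots,F^{(m-1)})$ has degree at most $2mt$ and more than $2mt$ roots. It is therefore zero. In particular, $\Psi$ involves some variable $Y_j$. Take the largest such $j$.

Let $F$ and $F+E$ be distinct members of $S$ that are congruent at $r$. Then $E$ vanishes at $r$ to an order $s$ with $m\le s<2m$. For $i\le j$, the derivative $E^{(i)}$ vanishes to order exactly $s-i$.

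Subtract the identities for $F+E$ and $F$, and expand in the derivatives of $E$. Every term other than
$$(\partial_{Y_j}\Psi)(X,F,\dots,F^{(m-1)})\,E^{(j)}$$
vanishes at $r$ to order greater than $s-j$. Hence $\partial_{Y_j}\Psi$ vanishes on $\mathcal J$. It is nonzero because $t<q$, which contradicts minimality.

By repeatedly removing a member, we can order $S$ so that each member is congruent to a later one for at most $2mt$ values of $r$. In a congruence class of size at least two, at least half the members have a later companion. So there are at most $4mt|S|$ crowded pairs $(F,r)$. Take $\epsilon_q=4mt/q$. ∎

A *clique instance* is a graph with vertex subsets $W_1,\dots,W_k$. A solution is a choice of pairwise adjacent vertices $f_i\in W_i$. The next construction uses tables of signed weights with consistent marginals, in the spirit of [32].

**Lemma 6.** *Fix integers $a\ge4$ and $k\ge2$. Consider a clique instance on $n=q^k$ vertices, where $q$ is a prime that is large in terms of $a$ and $k$. In time $O_{a,k}(n^{O(a)})$ we can construct a system with $D\le3n^{a+3}$. It is sparse if the instance has a solution, and $(n^{a-2}/3)$-dense otherwise.*

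*Proof.* Identify the vertex set $W$ with the polynomials over $\mathbb F_q$ of degree less than $k$. Put $m=ak$, and let $\mathcal G$ be the additive group of polynomials of degree less than $m$. Thus $|\mathcal G|=n^a$. Define
$$H_s(f)=X^mf\bmod(X-s)^m\qquad(s\in\mathbb F_q).$$

For every $T\subseteq[k]$ with $|T|\le2$ and every seed $r\in\mathbb F_q^k$, introduce a table $z^{T,r}$ of variables indexed by $W^T\times\mathcal G$. Seeds that agree outside $T$ share the same table. The number of tables is
$$K=q^k+kq^{k-1}+\tbinom k2q^{k-2}\le3n,$$
which gives the bound on $D$. For $j\in T$, let
$$\psi_{j,r}(f_T,g)=\big(f_{T\setminus j},\ g+H_{r_j}(f_j)\big).$$
Impose the following equations.

1. Each table $z^{\emptyset,r}$ sums to $z_0$.
2. Each entry of $z^{T\setminus j,r}$ is the sum of the entries of $z^{T,r}$ that $\psi_{j,r}$ maps to it.
3. The entry $z^{\{i,j\},r}(f_i,f_j,g)$ is zero unless $f_i\in W_i$, $f_j\in W_j$, and these vertices are adjacent.

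Given a solution $(f_1,\dots,f_k)$, put a single one in each table, at $(f_T,\sum_{j\notin T}H_{r_j}(f_j))$. This shows that the system is sparse.

Conversely, take a real solution with $z_0=1$ and at most $n^{a-1}\le q^{m-2}$ other nonzero entries. We show that the instance has a solution. Since $K\le3n$, this proves the density claim.

Call the positions of nonzero entries *atoms*. Let $s_T$ be the expected number of atoms in $z^{T,r}$ for uniform $r$. The first family of equations gives $s_\emptyset\ge1$. Call an atom *$j$-crowded* if another atom of its table has the same image under $\psi_{j,r}$.

The table $z^{T,r}$ does not depend on $r_j$ when $j\in T$. Fix the other seed coordinates and $f_{T\setminus j}$, and apply Lemma 5 to the polynomials $g+X^mf_j$ given by the atoms. Summing and averaging, the expected number of $j$-crowded atoms is at most $\epsilon_qs_T$.

Atoms that are not $j$-crowded map to distinct atoms, since nothing can cancel them. Hence $s_{T\setminus j}\ge(1-\epsilon_q)s_T$. Take $q$ so large that $\epsilon_q<1/(2k^2)$. Then $s_T\le2s_\emptyset$ for every $T$.

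There are $k^2$ pairs $(T,j)$. So the expected total number of crowded atoms is at most $2k^2\epsilon_qs_\emptyset<s_\emptyset$. Fix a seed $r$ whose tables contain fewer crowded atoms than $z^{\emptyset,r}$ has atoms.

Define the *total* of an atom $(f_T,g)$ to be $g+\sum_{j\in T}H_{r_j}(f_j)$. The maps $\psi_{j,r}$ preserve totals. Choose an atom $g^*$ of $z^{\emptyset,r}$ that is not the total of any crowded atom.

Each table $z^{\{i\},r}$ has an atom with total $g^*$, by the second family of equations. It has only one, since two would be crowded. Call its vertex $f_i^*$.

Each table $z^{\{i,j\},r}$ also has an atom with total $g^*$. This atom is not crowded, so both of its images are atoms with total $g^*$. Its vertices must therefore be $f_i^*$ and $f_j^*$. By the third family of equations, $(f_1^*,\dots,f_k^*)$ is a solution. ∎

### C. Completion of the Proof

**Part (a).** Suppose such a learner exists, and put $a=\lceil6/\eta\rceil$. Fix $k\ge2$. Pad the input graph with isolated vertices until it has $n=q^k$ vertices, with $q$ a sufficiently large prime. This increases its size by a factor $O_k(1)$.

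Take two clique instances on this graph, exactly one of which has a solution. Apply Lemma 6 to both, and then Lemma 4 with $\kappa=n^{-(a-3)}$. For large $n$ we have $\exp(-\kappa\Gamma)=\exp(-n/3)\le\kappa$.

The dimension satisfies $d\le9n^{a+3}$. Since $(a+3)(1-\eta)<a-3$, we get $6C^2\kappa\le d^{-1+\eta}$ for large $n$. The learner's guarantee therefore applies, and a majority vote identifies the solvable instance with error probability at most $1/n$.

Start with $W_1=\dots=W_k=W$. Split one non-singleton set into halves, compare the two resulting instances, and keep the selected one. If both are solvable, either answer is acceptable, and the learner is stopped at its time bound.

After $O(k\log n)$ comparisons, all sets are singletons, and we check whether they form a clique. This procedure never accepts wrongly, and it finds an existing clique with high probability. Its running time is $O_k(n^t)$, where $t$ depends on $\eta$ and the learner but not on $k$. This contradicts the clique hypothesis.

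**Part (b).** A Label Cover instance is a bipartite graph with a possibly partial map $\varphi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $\varphi_e$ sends the label of its left endpoint to that of its right endpoint.

Moshkovitz and Raz [33] proved the following for each constant $\Gamma>1$. A 3-SAT instance of size $n$ reduces in polynomial time to a Label Cover instance of size $n^{1+o(1)}$ with constant alphabets. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $1/\Gamma$ fraction can.

Following [19], we convert this instance to a system. Give each edge $e$ a table $z^e$ indexed by left labels. Require it to sum to $z_0$ and to vanish where $\varphi_e$ is undefined. Edges with a common left endpoint must have equal tables. Edges with a common right endpoint must have equal push-forwards under their maps. Let $K$ be the number of edges. A satisfying labeling makes this system sparse.

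Now take any real solution with $z_0=1$. Label each right vertex by a point of nonzero push-forward weight. Label each left vertex by a uniform element of the support of its table. Edge $e$ is satisfied with probability at least $1/|\operatorname{supp}z^e|$. By convexity, the expected satisfied fraction is at least $K/\sum_e|\operatorname{supp}z^e|$. So unsatisfiable formulas give $\Gamma$-dense systems.

Choose constants $\kappa\le\delta_0/(6C^2)$ and $\Gamma$ as in Lemma 4. If necessary, add variables forced to zero so that the dimension is large enough for the learner. The learner then compares two formulas, using dimension $d\le n^{1+o(1)}$.

Fix the variables of a formula one at a time, each time comparing the two restrictions, and verify the final assignment. A polynomial-time learner gives $\mathrm{NP}\subseteq\mathrm{BPP}$. A learner with running time $2^{d^{1-\eta}}\mathrm{poly}(b)$ decides formulas of size $n$ in time $2^{n^{1-\eta+o(1)}}$. By the sparsification lemma [27], this contradicts rETH. ∎
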